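# A Short Analysis of Federated Learning with Untrusted Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

The CafCor algorithm of Allouah, Guerraoui and Stephan combines correlated privacy noise, local momentum and a spectral filter, in order to learn with an untrusted server and malicious workers. We give a short, self-contained proof of its convergence theorem, with the same hypotheses, step sizes and rates, and with smaller explicit constants. The proof compares the server's update with the momentum of the *exact* gradients. Their difference is bounded directly by a triangle inequality for the operator norm, and what remains is one deterministic descent inequality. We also prove the required robustness of the filter from scratch, and recover the privacy guarantee and the privacy-utility trade-off.

## 1. Introduction

In federated learning, workers train a common model by sending gradient information to a server. Two things can go wrong: the server may extract private data from the messages, and some workers may send messages designed to spoil the model. Noise addresses the first problem and robust aggregation the second. The two remedies interact, because noise spreads the honest messages apart and gives malicious ones room to hide.

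Allouah, Guerraoui and Stephan (2025), hereafter AGS, control this interaction with CafCor. Most of its noise cancels in the honest average. Its aggregation rule, CAF, pays only for the top eigenvalue of the covariance of the honest messages, rather than the trace. Their main theorem bounds the resulting optimization error for strongly convex and for non-convex losses.

**The existing analysis.** AGS derive one-step recursions for three quantities: the loss, the deviation of the average momentum from the gradient, and the top eigenvalue just mentioned, called the drift. A stochastic Lyapunov function then combines the three. The drift recursion is the hard part, because it creates centered cross terms inside a supremum over directions.

AGS discard these terms using the inequality

$$\mathbb E\sup_{\|v\|\le1}\langle v,Mv\rangle\le 9^d\sup_{\|v\|\le1}\mathbb E\,[2\langle v,Mv\rangle]$$

for a random symmetric $d\times d$ matrix $M$. This step is not valid: for $d=1$ and a uniform sign $M$, it reads $\frac12\le0$. We show that the theorem holds nonetheless, by an argument in which these terms never arise.

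### 1.1 Contributions

We reprove the convergence theorem of AGS (Theorem 4.2 below) for every $f<n/2$. There are three simplifications.

**No drift recursion.** Momentum is a weighted sum with deterministic weights. The matrix of honest momentums is therefore a common column plus three matrices, due to heterogeneity, sampling and privacy noise. The last is a single Gaussian matrix. Bounding the three norms gives the only probabilistic lemma in the convergence proof.

**Deterministic descent.** We measure progress with the noise-free momentum. A two-term potential then satisfies a descent inequality on every trajectory, whatever the server's update is. Both rates follow by summation.

**An elementary filter analysis.** AGS import the filter invariant and a mean-comparison lemma from robust statistics. We need only Cauchy–Schwarz. Since weights only decrease, any two iterates of CAF are nested. One good iterate therefore controls the output, whether the output was recorded before or after it.

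### 1.2 Related Work

The closest work is AGS, whose convergence proof follows Allouah et al. (2023), and in turn Karimireddy et al. (2021) and Farhadkhani et al. (2022). We know of no other proof of their theorem. Recent analyses of robust momentum (Ruan et al., 2026; Bolatov et al., 2026; Xiang et al., 2026) measure the spread of honest messages by Euclidean distances. Applied to local Gaussian noise, that measure loses the dimension factor which CAF is designed to save. Gaucher et al. (2026) treat robust aggregation as an inexact gradient oracle, a viewpoint that we apply to the momentum.

Our tools are known, and our contribution is their arrangement. Comparing momentum with its noise-free version appears in Liu et al. (2020). Unrolling momentum is standard (Cutkosky and Mehta, 2020), also in robust learning (Karimireddy et al., 2021; Toso et al., 2026). Keeping the squared step length in the descent inequality is a device of Li et al. (2021), used for momentum by Fatkhullin et al. (2023).

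Filtering goes back to Diakonikolas et al. (2017), and Zhu et al. (2022) analyze it up to breakdown point $1/2$. The mass invariant in Appendix B comes from this line of work, and inequality (3) is a form of resilience (Steinhardt et al., 2018). Our privacy proof is essentially the covariance computation of AGS followed by the usual moment bound (Abadi et al., 2016; Mironov, 2017). We include it so that the trade-off is fully proved.

## 2. Problem Statement

Each of $n$ workers holds a dataset $\mathcal D_i$ of $m$ points and has a differentiable loss $\mathcal L_i(\theta)=\frac1m\sum_{x\in\mathcal D_i}\ell(\theta;x)$ on $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

### 2.1 Robustness

An unknown set $\mathcal H$ of $n-f$ workers is honest, where $0\le f<n/2$. The others may send anything. We put

$$h=n-f,\qquad r=n-2f,\qquad \kappa=\frac{6f}{n-f}\Big(1+\frac f{n-2f}\Big)^2=\frac{6fh}{r^2}.$$

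The objective is $\mathcal L_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}\mathcal L_i$, whose infimum $\mathcal L_\star$ is assumed finite. An algorithm is *$(f,\varrho)$-robust* if the expected value of $\mathcal L_{\mathcal H}-\mathcal L_\star$ at its output is at most $\varrho$.

### 2.2 Differential Privacy

Every pair of workers shares secret randomness, and $q\le f$ malicious workers reveal their secrets to the server. Two inputs are adjacent if they differ in the dataset of one honest worker. An algorithm satisfies *$(\varepsilon,\delta)$-SecLDP* (Allouah et al., 2024) if, given the revealed secrets, the laws $\mathbb P,\mathbb P'$ of its transcript on adjacent inputs satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$.

In privacy statements, malicious messages are randomized functions of the revealed secrets and the transcript so far. This is implicit in AGS, since otherwise a non-colluding worker could send its secrets as a message. The convergence theorem needs no such restriction.

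### 2.3 Assumptions

We use the three assumptions of AGS, each for all $\theta\in\mathbb R^d$.

**Assumption 2.1 (Bounded heterogeneity).** For unit vectors $v$, $\ \frac1h\sum_{i\in\mathcal H}\langle v,\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\rangle^2\le G_{\rm cov}^2$.

**Assumption 2.2 (Bounded variance).** For $i\in\mathcal H$, $\ \frac1m\sum_{x\in\mathcal D_i}\|\nabla\ell(\theta;x)-\nabla\mathcal L_i(\theta)\|^2\le\sigma^2$.

**Assumption 2.3 (Bounded gradients).** For $i\in\mathcal H$ and $x\in\mathcal D_i$, $\ \|\nabla\ell(\theta;x)\|\le C$.

## 3. Algorithm: CafCor

The algorithm starts from $\theta_0$ and repeats the following for $t=0,\dots,T-1$.

1. Each honest worker $i$ samples $b$ of its points without replacement, independently of the past and of the other workers. It averages their gradients at $\theta_t$ and clips the average to norm $C$, obtaining $g_t^{(i)}$.
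2. It forms $\tilde g_t^{(i)}=g_t^{(i)}+\bar v_t^{(i)}+\sum_{j\in[n]\setminus\{i\}}v_t^{(ij)}$. Here $\bar v_t^{(i)}\sim\mathcal N(0,\sigma_{\rm ind}^2I_d)$, and $v_t^{(ij)}=-v_t^{(ji)}\sim\mathcal N(0,\sigma_{\rm cor}^2I_d)$ is a secret of $i$ and $j$. Apart from this antisymmetry, all noise vectors are independent.
3. It sends $m_t^{(i)}$, where $m_0^{(i)}=0$ and $m_t^{(i)}=\beta_{t-1}m_{t-1}^{(i)}+(1-\beta_{t-1})\tilde g_t^{(i)}$ for $t\ge1$.
4. The server sets $R_t=\mathrm{CAF}(m_t^{(1)},\dots,m_t^{(n)})$ and $\theta_{t+1}=\theta_t-\gamma_tR_t$.

We write $\hat\theta$ for a uniform sample from $\theta_0,\dots,\theta_{T-1}$.

**The CAF aggregation.** Let $x_1,\dots,x_n\in\mathbb R^d$. For nonzero weights $c\in[0,1]^n$, define

$$|c|=\sum_ic_i,\qquad \bar x_c=\frac1{|c|}\sum_ic_ix_i,\qquad \lambda_c=\lambda_{\max}\Big(\frac1{|c|}\sum_ic_i(x_i-\bar x_c)(x_i-\bar x_c)^\top\Big).$$

CAF starts from $c=(1,\dots,1)$ and repeats the following pass while $|c|\ge r$.

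1. Record $c$, and stop if $\lambda_c=0$.
2. Take a unit eigenvector $v$ for $\lambda_c$. Put $\tau_i=\langle v,x_i-\bar x_c\rangle^2$ and $\tau_{\max}=\max\{\tau_j:c_j>0\}$.
3. Replace each $c_i$ by $c_i(1-\tau_i/\tau_{\max})$.

It returns $\bar x_{c^\star}$, where $c^\star$ minimizes $\lambda_c$ among the recorded weights. Each update zeroes a new weight, so the loop ends.

The pseudocode of AGS maximizes over all $j$ and omits the case $\lambda_c=0$. The form above is the one their termination argument requires. Our proof also applies to their literal rule on every input where it halts.

## 4. Theoretical Analysis

We state the guarantees here and prove them in the appendices.

### 4.1 Privacy Analysis

**Theorem 4.1.** *Let $\delta\in(0,1)$, $0<\varepsilon<\log(1/\delta)$ and $q\le f$. With $q$ colluding workers, CafCor satisfies $(\varepsilon,\delta)$-SecLDP provided that*

$$\frac{(n-q)\sigma_{\rm cor}^2+\sigma_{\rm ind}^2}{1+\frac{\sigma_{\rm cor}^2}{(f-q)\sigma_{\rm cor}^2+\sigma_{\rm ind}^2}}\ \ge\ \frac{16C^2T\log(1/\delta)}{\varepsilon^2}.$$

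Privacy and utility use the same description of the noise. Arrange the honest noise of one step as a $d\times h$ matrix, omitting the terms shared with $q$ malicious workers. Each entry has variance $(n-q-1)\sigma_{\rm cor}^2+\sigma_{\rm ind}^2$, and two entries of a row share one term with opposite signs. The rows are thus independent with law $\mathcal N(0,\Sigma_q)$, where

$$\Sigma_q=\big((n-q)\sigma_{\rm cor}^2+\sigma_{\rm ind}^2\big)I_h-\sigma_{\rm cor}^2\mathbf 1\mathbf 1^\top.\tag{1}$$

### 4.2 Utility Analysis

For $S\subseteq[n]$, let $\bar x_S$ and $\lambda_S$ correspond to the indicator weights $\mathbf 1_S$.

**Proposition 4.1.** *For all $x_1,\dots,x_n\in\mathbb R^d$ and all $S\subseteq[n]$ of size $n-f$,*

$$\|\mathrm{CAF}(x_1,\dots,x_n)-\bar x_S\|^2\le6\kappa\,\lambda_S.$$

AGS state this auxiliary bound with $\kappa$ in place of $6\kappa$. We do not recover that constant, and the main theorem does not need it.

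**Theorem 4.2 (Main theorem).** *Let Assumptions 2.1–2.3 hold and let $\mathcal L_{\mathcal H}$ be $L$-smooth. Put $\mathcal L_0=\mathcal L_{\mathcal H}(\theta_0)-\mathcal L_\star$, $\ \sigma_b^2=2(1-\frac bm)\frac{\sigma^2}b$, and*

$$\bar\sigma^2=\frac{\sigma_b^2+d(f\sigma_{\rm cor}^2+\sigma_{\rm ind}^2)}{n-f}+4\kappa\Big(\sigma_b^2+108(n\sigma_{\rm cor}^2+\sigma_{\rm ind}^2)\big(1+\tfrac d{n-f}\big)\Big).$$

*Run CafCor for $T\ge1$ steps with $\beta_t=1-24L\gamma_t$.*

1. *If $\mathcal L_{\mathcal H}$ is $\mu$-strongly convex and $\gamma_t=\frac{10}{\mu(t+240L/\mu)}$, then*
$$\mathbb E[\mathcal L_{\mathcal H}(\theta_T)-\mathcal L_\star]\le300\,\frac{\kappa G_{\rm cov}^2}\mu+36000\,\frac{L\bar\sigma^2}{\mu^2T}+67200\,\frac{L^2\mathcal L_0}{\mu^2T^2}.$$
2. *Without convexity, if $\gamma_t=\min\big\{\frac1{24L},\frac{\sqrt{3\mathcal L_0}}{16\bar\sigma\sqrt{LT}}\big\}$, then*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le60\,\kappa G_{\rm cov}^2+100\,\frac{\bar\sigma\sqrt{L\mathcal L_0}}{\sqrt T}+56\,\frac{L\mathcal L_0}T.$$

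AGS state these bounds up to absolute constants. Each of our six constants is smaller than its counterpart in their appendix. As in their work, part 1 also holds under the Polyak–Łojasiewicz inequality.

Our proof never conditions the privacy noise on the past. It therefore allows malicious workers to know that noise in advance, as they partly do when it is generated from shared seeds.

Assumption 2.3 serves only to make clipping inactive, so both bounds hold without it for the unclipped algorithm. This matters for part 1, because a strongly convex function on all of $\mathbb R^d$ cannot have bounded gradients. For example, Theorems 4.1 and 4.2 hold together, with the same proofs, if Assumption 2.3 is imposed only on the data-dependent part of the loss and the gradient of a public regularizer is added after clipping.

### 4.3 Privacy-Utility Trade-off

**Corollary 4.1.** *In the setting of Theorem 4.2(1), let $\delta\in(0,1)$, $0<\varepsilon<\log(1/\delta)$, and $n\ge(2+\eta)f$ for a constant $\eta>0$. Choose $\sigma_{\rm cor}^2=\sigma_{\rm ind}^2=\frac{32C^2T\log(1/\delta)}{\varepsilon^2(n-f)}$. Then CafCor satisfies $(\varepsilon,\delta)$-SecLDP with $q=f$. With output $\theta_T$, it is $(f,\varrho)$-robust where, up to terms vanishing as $T\to\infty$,*

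$$\varrho=\mathcal O\Big(\frac{LC^2\log(1/\delta)}{\mu^2\varepsilon^2}\Big(\frac{(f+1)d}{n^2}+\frac fn\Big)+\frac fn\cdot\frac{G_{\rm cov}^2}\mu\Big).$$

This is the trade-off of AGS with the dependence on $L$ and $\mu$ displayed. Their proof also concerns the last iterate $\theta_T$.

## 5. Conclusion

The convergence of CafCor follows from three independent facts. CAF stays close to the honest mean, momentum averages out the noise in operator norm, and noise-free momentum descends despite perturbations. Only the first involves the filter, so the argument applies to any aggregation rule satisfying Proposition 4.1. It does not cover active clipping, which biases the gradients.

## Organization of the Appendix

Appendix A treats privacy. Appendices B and C prove the main theorem, and only the corollary uses Appendix A.

## A. Privacy Analysis: Proof of Theorem 4.1

By (1), $\Sigma_q$ has eigenvalue $a=(n-q)\sigma_{\rm cor}^2+\sigma_{\rm ind}^2$ on $\mathbf 1^\perp$ and eigenvalue $a'=a-h\sigma_{\rm cor}^2=(f-q)\sigma_{\rm cor}^2+\sigma_{\rm ind}^2$ on $\mathbf 1$. The hypothesis, which presupposes $a'>0$, gives

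$$(\Sigma_q^{-1})_{ii}=\frac{1-1/h}a+\frac1{ha'}=\frac1a\Big(1+\frac{\sigma_{\rm cor}^2}{a'}\Big)\le\frac{\varepsilon^2}{16C^2T\log(1/\delta)}.\tag{2}$$

Fix two inputs that differ at worker $i$. Condition on the revealed secrets, the adversary's coins and the mini-batch indices. These have the same law on both inputs and are independent of the remaining noise. The transcript is now a function of the $T$ matrices of honest noisy gradients, so it suffices to prove privacy for these.

Given the earlier matrices, the matrix of step $t$ has independent Gaussian rows with covariance $\Sigma_q$. Its two possible means differ only in column $i$, by a vector $\Delta_t$ of norm at most $2C$. Under the first input, the log-likelihood ratio of this step therefore has conditional law $\mathcal N(\rho_t/2,\rho_t)$, where by (2)

$$\rho_t=\|\Delta_t\|^2(\Sigma_q^{-1})_{ii}\le\frac{\varepsilon^2}{4T\log(1/\delta)}.$$

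Let $W$ be the sum of the $T$ log-likelihood ratios, and let $p=2\log(1/\delta)/\varepsilon\ge1$. Conditioning step by step and using $p(p+1)\le2p^2$, we get

$$\mathbb E\,e^{pW}\le\exp\Big(\frac{p(p+1)\varepsilon^2}{8\log(1/\delta)}\Big)\le\frac1\delta.$$

Markov's inequality gives $\mathbb P(W>\varepsilon)\le e^{-p\varepsilon}/\delta=\delta$. On $\{W\le\varepsilon\}$ the likelihood ratio is at most $e^\varepsilon$, so $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for every event $E$. Averaging over the coins and indices finishes the proof. ∎

## B. Robustness Analysis: Proof of Proposition 4.1

**Nested weights have close means.** If $0\le c'\le c\le1$ coordinatewise and $|c'|\ge r$, then

$$\|\bar x_{c'}-\bar x_c\|^2\le\frac{2f}r\,\lambda_c.\tag{3}$$

To see this, draw an index $I$ with probabilities $c_i/|c|$, and let $\phi=\frac{c'_I/|c'|}{c_I/|c|}$. Then $\mathbb E\phi=1$ and $0\le\phi\le n/r$, so $\operatorname{Var}\phi\le n/r-1=2f/r$. For every unit vector $v$ we have $\langle v,\bar x_{c'}-\bar x_c\rangle=\operatorname{Cov}(\phi,\langle v,x_I\rangle)$ and $\operatorname{Var}\langle v,x_I\rangle\le\lambda_c$. Cauchy–Schwarz gives (3).

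**Some recorded weights have small variance.** At each pass of CAF, split the mass and the scores as

$$A=\sum_{i\in S}c_i,\qquad B=\sum_{i\notin S}c_i,\qquad P=\sum_{i\in S}c_i\tau_i,\qquad Q=\sum_{i\notin S}c_i\tau_i,$$

so that $\lambda_c=(P+Q)/(A+B)$. Initially $A-B=r$. A pass with $Q>P$ has $\lambda_c>0$ and increases $A-B$ by $(Q-P)/\tau_{\max}$. As long as all passes are of this kind, $|c|\ge A-B\ge r$ and the loop continues. Since the loop ends, there is a first pass with $Q\le P$, and at that pass $A-B\ge r$. Fix its weights $c$ and its direction $v$.

Let $y_i=\langle v,x_i-\bar x_c\rangle$ and $\bar y=\frac1A\sum_{i\in S}c_iy_i$. Because $\sum_ic_iy_i=0$, Cauchy–Schwarz gives

$$(A\bar y)^2=\Big(\sum_{i\notin S}c_iy_i\Big)^2\le BQ\le BP.$$

A weighted mean minimizes the weighted sum of squared deviations. Hence

$$P=\sum_{i\in S}c_i(y_i-\bar y)^2+A\bar y^2\le\sum_{i\in S}c_i\langle v,x_i-\bar x_S\rangle^2+\frac BAP\le h\lambda_S+\frac BAP.$$

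Thus $P/A\le h\lambda_S/(A-B)\le h\lambda_S/r$, and

$$\lambda_c\le\frac{2P}A\le\Lambda:=\frac{2h}r\lambda_S.$$

**Three comparisons.** Let $c^S$ equal $c$ on $S$ and zero elsewhere. Consider the sequence of weights

$$\mathbf 1_S,\qquad c^S,\qquad c,\qquad c^\star.$$

All four have mass at least $r$. Consecutive ones are nested, the last two because CAF only decreases weights. The larger member of each pair is $\mathbf 1_S$, $c$ or $c^\star$, and we have $\lambda_S\le\Lambda$ and $\lambda_{c^\star}\le\lambda_c\le\Lambda$. Applying (3) three times yields

$$\|\bar x_{c^\star}-\bar x_S\|^2\le9\cdot\frac{2f}r\,\Lambda=\frac{36fh}{r^2}\lambda_S=6\kappa\lambda_S.\qquad∎$$

## C. Utility Analysis: Proof of Theorem 4.2 and Corollary 4.1

### C.1 Preliminaries

Write $\nabla_t=\nabla\mathcal L_{\mathcal H}(\theta_t)$. Smoothness means that $\nabla\mathcal L_{\mathcal H}$ is $L$-Lipschitz. It implies the usual quadratic upper bound, and $\|\nabla_t\|^2\le2L(\mathcal L_{\mathcal H}(\theta_t)-\mathcal L_\star)$. Strong convexity implies $\mu\le L$ and the Polyak–Łojasiewicz inequality $\|\nabla_t\|^2\ge2\mu(\mathcal L_{\mathcal H}(\theta_t)-\mathcal L_\star)$.

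In part 2 we may assume $\mathcal L_0>0$, since otherwise the step size is zero and the model stays at a minimizer. Put $\alpha_t=1-\beta_t=24L\gamma_t$. Then $1/\alpha_t$ equals $1+\frac{\mu t}{240L}$ in part 1 and is constant in part 2. In both cases,

$$0<\alpha_t\le1,\qquad \frac1{\alpha_{t+1}}\le\frac1{\alpha_t}+1.\tag{4}$$

### C.2 Proof Outline

Define the *noise-free momentum* along the actual trajectory by

$$u_0=0,\qquad u_{t+1}=\beta_tu_t+\alpha_t\nabla_{t+1}.$$

The server's update splits as $R_t=\nabla_t+\xi_t+e_t$, with *lag* $\xi_t=u_t-\nabla_t$ and *error* $e_t=R_t-u_t$.

**Error bound.** The first lemma accounts for the noise, the heterogeneity and the adversary.

**Lemma C.1.** *For every $t<T$, $\ \mathbb E\|e_t\|^2\le30\,\kappa G_{\rm cov}^2+360\,L\gamma_t\bar\sigma^2$.*

**Descent bound.** The second lemma is deterministic. Let

$$V_t=\mathcal L_{\mathcal H}(\theta_t)-\mathcal L_\star+\frac{\|\xi_t\|^2}{12L}\ \ge0.$$

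Since $\xi_0=-\nabla_0$, we have $V_0\le\frac76\mathcal L_0$.

**Lemma C.2.** *For every $t<T$, $\ V_{t+1}\le V_t-\gamma_t\big(\frac12\|\nabla_t\|^2+\|\xi_t\|^2\big)+\gamma_t\|e_t\|^2$.*

Both lemmas are proved in Section C.5.

### C.3 Proof of Theorem 4.2

#### C.3.1 Strongly Convex Case

Let $k_t=t+240L/\mu$, so that $\gamma_t=10/(\mu k_t)$. The Polyak–Łojasiewicz inequality and $\mu\le L$ give $\frac12\|\nabla_t\|^2+\|\xi_t\|^2\ge\mu V_t$. Lemma C.2 then yields

$$V_{t+1}\le(1-10/k_t)V_t+\gamma_t\|e_t\|^2.$$

Multiply by $k_t^2$, use $k_t^2-10k_t\le k_{t-1}^2$, and apply Lemma C.1:

$$k_t^2\,\mathbb EV_{t+1}\le k_{t-1}^2\,\mathbb EV_t+300\,k_t\frac{\kappa G_{\rm cov}^2}\mu+36000\,\frac{L\bar\sigma^2}{\mu^2}.$$

Sum over $t<T$ and divide by $k_{T-1}^2$. Since $T\le k_{T-1}$ and $\sum_{t<T}k_t\le k_{T-1}^2$,

$$\mathbb EV_T\le\frac{(240L/\mu)^2V_0}{T^2}+300\,\frac{\kappa G_{\rm cov}^2}\mu+36000\,\frac{L\bar\sigma^2}{\mu^2T}.$$

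Part 1 follows from $V_0\le\frac76\mathcal L_0$ and $\mathcal L_{\mathcal H}(\theta_T)-\mathcal L_\star\le V_T$.

#### C.3.2 Non-convex Case

Here $\gamma_t=\gamma$ is constant. Summing Lemma C.2 and applying Lemma C.1 gives

$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2=\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2\le\frac{7\mathcal L_0}{3\gamma T}+60\,\kappa G_{\rm cov}^2+720\,L\gamma\bar\sigma^2.$$

Use $\frac1\gamma\le24L+\frac{16\bar\sigma\sqrt{LT}}{\sqrt{3\mathcal L_0}}$ in the first term and $\gamma\bar\sigma\le\frac{\sqrt{3\mathcal L_0}}{16\sqrt{LT}}$ in the last. Part 2 follows, as $\frac{112}{3\sqrt3}+45\sqrt3<100$. ∎

### C.4 Proof of Corollary 4.1

For $q=f$ and $\sigma_{\rm ind}=\sigma_{\rm cor}$, the left side of the condition in Theorem 4.1 equals $(h+1)\sigma_{\rm cor}^2/2$, so the condition holds. Next, $n\ge(2+\eta)f$ gives $r\ge\frac\eta{2+\eta}n$, hence $\kappa=\mathcal O(f/n)$. Together with $h\ge n/2$, this yields

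$$\frac{\bar\sigma^2}T=\mathcal O\Big(\frac{\sigma_b^2}T+\frac{C^2\log(1/\delta)}{\varepsilon^2n}\Big(\frac{(f+1)d}n+f\Big)\Big).$$

Substitute into Theorem 4.2(1). ∎

### C.5 Proof of Supporting Lemmas

#### C.5.1 Proof of Lemma C.1

**Weights.** Unrolling the recursions gives $m_t^{(i)}=\sum_{s=1}^tw_{t,s}\tilde g_s^{(i)}$ and $u_t=\sum_{s=1}^tw_{t,s}\nabla_s$, with deterministic weights $w_{t,s}\ge0$ of sum at most $1$. The newest weight is $w_{t,t}=\alpha_{t-1}$, and older ones obey $w_{t+1,s}=(1-\alpha_t)w_{t,s}$. By (4), $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$ and $\alpha_{t-1}\le2\alpha_t$. Induction gives $w_{t,s}\le\alpha_{t-1}\le2\alpha_t$. Fixing $t$, we obtain

$$\omega:=\sum_sw_{t,s}^2\le2\alpha_t=48L\gamma_t.$$

**Decomposition.** Let $X_s,Y_s,Z_s$ be the $d\times h$ matrices whose columns, for $i\in\mathcal H$, are respectively

$$\nabla\mathcal L_i(\theta_s)-\nabla_s,\qquad g_s^{(i)}-\nabla\mathcal L_i(\theta_s),\qquad \tilde g_s^{(i)}-g_s^{(i)}.$$

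Put $X=\sum_sw_{t,s}X_s$, and define $Y$ and $Z$ likewise. The columns of $X+Y+Z$ are the vectors $m_t^{(i)}-u_t$. Since $X\mathbf 1=0$, the honest momentums have mean $u_t+(Y+Z)\mathbf 1/h$. Their variance in any direction is at most their second moment about $u_t$, hence at most $\|X+Y+Z\|^2/h$. Proposition 4.1 gives

$$\|e_t\|\le\frac{\|Y\mathbf 1\|+\|Z\mathbf 1\|}h+\sqrt{\frac{6\kappa}h}\,\big(\|X\|+\|Y\|+\|Z\|\big).\tag{5}$$

**Heterogeneity.** Assumption 2.1 says that $\|X_s\|^2\le hG_{\rm cov}^2$. By the triangle inequality, $\|X\|^2\le hG_{\rm cov}^2$.

**Sampling.** Clipping is inactive by Assumption 2.3. Given the past, the columns of $Y_s$ are therefore independent and centered. By the variance formula for sampling without replacement, each has second moment at most $\frac{m-b}{m-1}\frac{\sigma^2}b\le\sigma_b^2$ (it vanishes if $m=1$). The columns of all the $Y_s$ are thus pairwise orthogonal in $L^2$, and

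$$\mathbb E\|Y\mathbf 1\|^2\le\omega h\sigma_b^2,\qquad \mathbb E\|Y\|^2\le\mathbb E\|Y\|_F^2\le\omega h\sigma_b^2.$$

**Privacy noise.** The $Z_s$ are independent, so the rows of $Z$ are independent with law $\mathcal N(0,\omega\Sigma_0)$. By (1),

$$\mathbb E\|Z\mathbf 1\|^2=\omega dh\,(f\sigma_{\rm cor}^2+\sigma_{\rm ind}^2).$$

Also by (1), for unit vectors $x,y$ the variable $x^\top Zy$ is a centered Gaussian of variance at most $\nu:=\omega(n\sigma_{\rm cor}^2+\sigma_{\rm ind}^2)$. We claim that

$$\mathbb E\|Z\|^2\le40\,\nu\,(d+h).$$

This is the standard net argument, and we may assume $\nu>0$. The unit spheres of $\mathbb R^d$ and $\mathbb R^h$ have $\frac14$-nets of at most $9^d$ and $9^h$ points (Vershynin, 2010, Lemma 5.2). Moving $x$ and $y$ to the nets changes $x^\top Zy$ by at most $\|Z\|/2$. So $\|Z\|\le2\max x^\top Zy$, the maximum being over the nets. By Jensen's inequality,

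$$\exp\Big(\frac{\mathbb E\|Z\|^2}{16\nu}\Big)\le\sum_{x,y}\mathbb E\exp\Big(\frac{(x^\top Zy)^2}{4\nu}\Big)\le\sqrt2\cdot9^{d+h}.$$

Taking logarithms and using $d+h\ge2$ proves the claim.

**Conclusion.** Square (5), at the cost of a factor $5$, and insert the five bounds:

$$\mathbb E\|e_t\|^2\le30\kappa G_{\rm cov}^2+5\omega\Big[\frac{\sigma_b^2+d(f\sigma_{\rm cor}^2+\sigma_{\rm ind}^2)}h+6\kappa\Big(\sigma_b^2+40(n\sigma_{\rm cor}^2+\sigma_{\rm ind}^2)\big(1+\tfrac dh\big)\Big)\Big].$$

The bracket is at most $\frac32\bar\sigma^2$, and $\omega\le48L\gamma_t$. ∎

#### C.5.2 Proof of Lemma C.2

Smoothness, together with $R_t-\nabla_t=\xi_t+e_t$ and $L\gamma_t\le\frac12$, gives

$$\begin{aligned}
\mathcal L_{\mathcal H}(\theta_{t+1})-\mathcal L_{\mathcal H}(\theta_t)&\le-\gamma_t\langle\nabla_t,R_t\rangle+\tfrac{L\gamma_t^2}2\|R_t\|^2\\
&=\tfrac{\gamma_t}2\big(\|R_t-\nabla_t\|^2-\|\nabla_t\|^2-(1-L\gamma_t)\|R_t\|^2\big)\\
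&\le\gamma_t\big(\|\xi_t\|^2+\|e_t\|^2-\tfrac12\|\nabla_t\|^2-\tfrac14\|R_t\|^2\big).
\end{aligned}$$

The lag satisfies $\xi_{t+1}=\beta_t(\xi_t+\nabla_t-\nabla_{t+1})$, and $\|\nabla_t-\nabla_{t+1}\|\le L\gamma_t\|R_t\|$. Hence

$$\|\xi_{t+1}\|\le(1-\alpha_t)\|\xi_t\|+\alpha_t\frac{\|R_t\|}{24}.$$

By convexity of the square and $\alpha_t/(12L)=2\gamma_t$,

$$\frac{\|\xi_{t+1}\|^2-\|\xi_t\|^2}{12L}\le\gamma_t\Big(-2\|\xi_t\|^2+\frac{\|R_t\|^2}{288}\Big).$$

Add this to the bound on the loss and drop the negative multiple of $\|R_t\|^2$. ∎
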